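# A counting proof of uniform L₁-large deviations for delta-sequence density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrahou and Louani determined the exponential rate, uniform over a class of densities, of the probability that a delta-sequence estimator has a large $L_1$-error. We give a short and elementary proof of their theorem. The lower bound comes from a single binomial term, and the upper bound from a single binomial tail. No moment generating function and no large deviation theorem is used. We assume that the delta-sequence asymptotically reproduces indicators of intervals, that the bias vanishes uniformly, and that the random error is dominated, up to an arbitrarily small constant, by the empirical error on $o(n)$ disjoint sets. The normalization and uniform boundedness conditions of the original statement are not needed.

*AMS 2000 subject classifications:* Primary 60F10, 62G07.

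*Keywords and phrases:* binomial distribution, delta-sequence estimate, $L_1$-distance, large deviations.

## 1. Introduction.

Fix an open interval $\mathcal X\subset\mathbf R$, bounded or not. Bounded measurable functions $\delta_m$ on $\mathcal X\times\mathcal X$ form a delta-sequence when $\int\delta_m(x,u)\varphi(u)\,du\to\varphi(x)$ at every point $x$, for every smooth $\varphi$ supported in $\mathcal X$. Given independent observations $X_1,\dots,X_n$ with density $f$ on $\mathcal X$, and indices $m_n\to\infty$, the corresponding estimator is

$$f_n(x)=\frac1n\sum_{i=1}^n\delta_{m_n}(x,X_i).$$

Kernel, histogram and orthogonal series estimators all have this form.

The exponential rate of $P(\|f_n-f\|_{L_1}>\lambda)$ governs the Bahadur efficiency of tests based on the $L_1$-error. It was found by Louani [8] for kernel estimators and by Beirlant, Devroye, Györfi and Vajda [1] for the error on partitions. Lei [7] treats kernel estimators for reversible Markov processes. Berrahou and Louani [3, Theorem 2.1] obtained the rate for delta-sequences, uniformly over a class of densities, under conditions recalled in Section 2.

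For the lower bound, the proof in [3] applies Scheffé's theorem and finds the limit of a moment generating function by dominated convergence. It then appeals to an exponential change of measure, for which it refers to Plachky and Steinebach [9], and combines the deviations of the two signs. The resulting asymptotics are used again in the upper bound, where they must hold uniformly over sets and densities.

The purpose of this note is to remove that machinery. We exhibit an explicit event on which the error exceeds $\lambda$: a prescribed number of observations fall to the left of a point, the others fall to its right, and all of them avoid a set of vanishing probability. This event has probability $\binom nk p^kq^{n-k}$, and Stirling's formula gives the rate.

The tools are classical. Confining a whole sample to a set of nearly full probability is the truncation device from proofs of Cramér's theorem (see Cerf and Petit [4] and Dembo and Zeitouni [6]), and the count is the two-letter case of the method of types [6]. Our contribution is to observe that together they replace the analytic part of [3]. For the upper bound we keep the union bound over unions of cells used in [3] and by Weissman et al. [11]. We combine it with the one-sided inequality of Chernoff [5], reproved below, so that no remainder has to be controlled.

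It remains to define the rate. For $a,b\in(0,1)$, put

$$D(b,a)=b\log\frac ba+(1-b)\log\frac{1-b}{1-a}\ \ge 0,$$

and, for $\lambda>0$,

$$g(\lambda)=\inf\{D(a+\lambda/2,\,a):\ 0<a<1-\lambda/2\},\tag{1.1}$$

so that $g(\lambda)=\infty$ when $\lambda\ge2$. This is the function $g$ of [3]. Indeed, their $\Gamma_a^+(\lambda)$ equals $D(a+\lambda/2,a)$ in the range (1.1) and is infinite otherwise, while $\Gamma_a^-=\Gamma_{1-a}^+$. On $(0,2)$, $g$ is also Vajda's tight lower bound for relative entropy in terms of $L_1$-distance [10]; see Berend, Harremoës and Kontorovich [2].

## 2. Results.

Write $\Lambda$ for the law with density $f$, $\Lambda_n$ for the empirical measure, and $P_f$ for the law of the sample. We use the conventions $\log0=-\infty$ and $e^{-\infty}=0$. Let $\Theta$ be a nonempty class of densities on $\mathcal X$, and consider the following conditions.

**(A₁)** Each function $\delta_{m_n}(\cdot,u)$ is integrable and, for every interval $J\subset\mathcal X$,

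$$\int_J\delta_{m_n}(x,u)\,dx\longrightarrow\mathbb 1_J(u)\quad\text{for almost every }u.$$

**(A₂)** $\sup_{f\in\Theta}\|Ef_n-f\|_{L_1}\to0$.

**(A₃)** For every $\epsilon>0$ there are collections $\mathcal P_n$ of $N(\mathcal P_n)=o(n)$ disjoint Borel subsets of $\mathcal X$ such that, for all large $n$ and all $f\in\Theta$, almost surely

$$\|f_n-Ef_n\|_{L_1}\le\sum_{B\in\mathcal P_n}|\Lambda_n(B)-\Lambda(B)|+\epsilon .$$

**Theorem 2.1.** *Under (A₁)–(A₃), for every $\lambda>0$,*

$$\lim_{n\to\infty}\ \Big[\sup_{f\in\Theta}\frac1n\log P_f(\|f_n-f\|_{L_1}>\lambda)\Big]=-g(\lambda).\tag{2.1}$$

**Remark 2.1.** The lower bound is proved for each density separately and uses only (A₁), in which convergence in measure would suffice. It therefore holds for the series estimator built on any complete orthonormal system of bounded functions on a bounded interval. In that case the integrals in (A₁) are the partial sums of the expansion of $\mathbb 1_J$, and they converge in $L_2$.

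We need one property of the rate.

**Lemma 2.1.** *The function $g:(0,\infty)\to[0,\infty]$ is continuous.*

### Discussion of the conditions

The theorem of [3] is stated under four conditions (H₁)–(H₄), together with $N(\mathcal P_n)/n\to0$. They compare with ours as follows.

Condition (H₁) normalizes the integral of $\delta_{m_n}$ to one. We do not use it.

Condition (H₂) asks, for every Borel set $B$, that $\int_B|\delta_{m_n}(x,u)|\,dx$ be bounded uniformly in $n$ and $u$, and that $\int_B\delta_{m_n}(x,u)\,dx$ converge almost everywhere to the indicator of the interior of $B$. This implies (A₁). As printed, (H₂) needs a correction, since deleting the rationals from $B$ empties its interior without changing the integral. The matter does not arise for intervals, which are all we use.

Condition (H₃) is (A₂).

Condition (H₄), with $N(\mathcal P_n)/n\to0$, is (A₃). Disjointness is not written in (H₄), but the proof in [3] assumes it when it applies Scheffé's identity to $\mathcal P_n$. The following example, which plays no part in our proof, shows that the theorem has to be read in this way.

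Take $\mathcal X=(0,1)$, $\Theta=\{f\}$ with $f\equiv1$, and even integers $m=m_n\to\infty$ with $m_n=o(n)$. Cut $\mathcal X$ into consecutive intervals $I_1,\dots,I_m$ of equal length. Let $W$ be the union of those of even index, put $w=\mathbb 1_W-\mathbb 1_{W^c}$, and set

$$\delta_m(x,u)=m\sum_{j=1}^m\mathbb 1_{I_j}(x)\mathbb 1_{I_j}(u)+w(x)w(u).$$

Since $\int w=0$ and $w\to0$ weakly in $L_2$, this is a delta-sequence with $Ef_n=f$. It satisfies (H₁), and it satisfies (H₂) with bound $2$ and limit $\mathbb 1_B$. The inequality in (A₃) holds with $\epsilon=0$ for the overlapping collection $\{I_1,\dots,I_m,W,W^c\}$. However, with probability $2^{-n}$ all the observations lie in $W$, and then $\|f_n-f\|_{L_1}=2$. Thus (2.1) fails whenever $\lambda<2$ and $g(\lambda)>\log2$, and such $\lambda$ exist by Lemma 2.1.

## 3. Proofs.

**Proof of Lemma 2.1.** The function $(x,y)\mapsto x\log(x/y)$ is convex, so $D(a+\lambda/2,a)$ is jointly convex in $(a,\lambda)$. Its infimum over $a$ is therefore convex and finite on $(0,2)$, hence continuous there. Moreover $D(b,a)\ge -b\log a-\log2$, which gives $g(\lambda)\ge-\frac\lambda2\log(1-\frac\lambda2)-\log2\to\infty$ as $\lambda\uparrow2$. ∎

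**Proof of Theorem 2.1.**

*The lower bound.* There is nothing to prove if $\lambda\ge2$. Otherwise fix $f\in\Theta$, $t\in(\lambda,2)$ and $a\in(0,1-t/2)$, and put $b=a+t/2$. Since $\Lambda$ has no atoms, some interval $J=\mathcal X\cap(-\infty,c)$ has $\Lambda(J)=a$. Define

$$s=\mathbb 1_J-\mathbb 1_{\mathcal X\setminus J},\qquad s_n(u)=\int_{\mathcal X}s(x)\,\delta_{m_n}(x,u)\,dx,\qquad G_n=\{s_n>s-(t-\lambda)\}.$$

By (A₁), $s_n\to s$ almost everywhere, so $\Lambda(G_n)\to1$.

Let $k=\lceil nb\rceil$. Suppose that $k$ observations lie in $G_n\cap J$ and the other $n-k$ lie in $G_n\setminus J$. Then

$$\|f_n-f\|_{L_1}\ge\int s\,(f_n-f)=\frac1n\sum_{i=1}^ns_n(X_i)-(2a-1)>2\Big(\frac kn-a\Big)-(t-\lambda)\ge\lambda .$$

Consequently

$$P_f(\|f_n-f\|_{L_1}>\lambda)\ge\binom nk\,\Lambda(G_n\cap J)^k\,\Lambda(G_n\setminus J)^{n-k}.\tag{3.1}$$

Here $\Lambda(G_n\cap J)\to a$ and $\Lambda(G_n\setminus J)\to1-a$. By Stirling's formula, $\frac1n\log\binom nk\to-b\log b-(1-b)\log(1-b)$. Hence $\frac1n\log$ of the right side of (3.1) tends to $-D(b,a)$. Optimizing over $a$, then letting $t\downarrow\lambda$ and using Lemma 2.1, we get

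$$\liminf_{n\to\infty}\frac1n\log P_f(\|f_n-f\|_{L_1}>\lambda)\ge-g(\lambda).$$

*The upper bound.* Fix $t\in(0,\lambda)$ and take $\mathcal P_n$ from (A₃) with $\epsilon=(\lambda-t)/2$. Adding at most one set makes it a partition of $\mathcal X$. The differences $\Lambda_n(B)-\Lambda(B)$ over the cells then sum to zero, so their absolute values sum to twice the sum of the positive ones. By (A₂) and (A₃), for all large $n$ and all $f\in\Theta$, almost surely

$$\|f_n-f\|_{L_1}\le2\max_A\big(\Lambda_n(A)-\Lambda(A)\big)+\lambda-t,\tag{3.2}$$

where $A$ runs over the unions of cells, of which there are at most $2^{N(\mathcal P_n)+1}$.

Fix such an $A$, and put $a=\Lambda(A)$ and $b=a+t/2$. The event $\{\Lambda_n(A)>b\}$ has probability zero if $a=0$ or $b\ge1$. Otherwise, the ratio of $a^k(1-a)^{n-k}$ to $b^k(1-b)^{n-k}$ decreases in $k$ and equals $e^{-nD(b,a)}$ at $k=nb$. Therefore

$$P_f(\Lambda_n(A)>b)\le e^{-nD(b,a)}\sum_{k>nb}\binom nkb^k(1-b)^{n-k}\le e^{-ng(t)}.$$

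Summing over $A$ and using (3.2), we obtain, for all large $n$,

$$\sup_{f\in\Theta}P_f(\|f_n-f\|_{L_1}>\lambda)\le2^{N(\mathcal P_n)+1}e^{-ng(t)}.$$

Since $N(\mathcal P_n)=o(n)$, the upper limit of the bracket in (2.1) is at most $-g(t)$. Letting $t\uparrow\lambda$ and using Lemma 2.1 completes the proof. ∎
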